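# Graded Models Remove All Spurious Local Maxima of the ICA Kurtosis Objective Under the One-Bit-Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit-matching conjecture says that independent sources can be separated once the model has the correct kurtosis signs. For the associated kurtosis objective on the real orthogonal group, Ma, Chen and Amari proved that every sign-matched permutation is a local maximum. We prove the converse for every model whose weights decrease in magnitude by a factor of at least $10^{9}$ from one to the next. Under one-bit matching, such a model has no other local maximum, in any dimension and for arbitrary nonzero source kurtoses. Every other stationary point has a direction of positive curvature. The same conclusion holds for moderate weights when one sign class is sufficiently dominant in both the model and the sources. An example shows that some restriction on the magnitudes is necessary.

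## 1 Introduction

Independent component analysis (ICA) seeks to recover a vector $\mathbf s\in\mathbb R^n$ of independent non-Gaussian sources from a mixture $\mathbf x=\mathbf A\mathbf s$. After whitening, $\mathbf A$ is orthogonal, and one looks for an orthogonal $\mathbf W$ such that the output

$$\mathbf y=\mathbf W\mathbf x=R\,\mathbf s,\qquad R=\mathbf W\mathbf A,$$

agrees with $\mathbf s$ up to order and signs. Likelihood and mutual information methods assign a model density to each output. Xu, Cheung and Amari [1] conjectured that these densities need only match the sources, one to one, in the signs of their kurtoses.

Liu, Chiu and Xu [2] simplified the criterion to a weighted sum $J(R)$ of output kurtoses and proved the conjecture for its global maxima; see also Zarzoso, Comon and Phlypo [3]. Ma, Liu and Xu [4] treated all local maxima for $n=2$. For general $n$, Ma, Chen and Amari [5, Theorem 1] showed that the sign-matched permutations are local maxima, without excluding others. Xu [6] stated that all local maxima separate the sources, using an argument on a polyhedral set. For real orthogonal matrices this unrestricted statement is false, as Proposition 1 below shows.

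The closest result in arbitrary dimension concerns the unweighted function $\sum r_{ij}^4$. Boumal [8] and Jin [9] proved that its only local maxima are the signed permutations, as conjectured by Zhai et al. [7]. This corresponds to equal weights and equal source kurtoses. With mixed super- and sub-Gaussian sources, $J$ has negative coefficients, which may be arbitrarily larger in magnitude than some of the positive ones.

In this paper we show that the signs alone suffice if the model weights are geometrically graded (Theorem 1). The grading ratio is an absolute constant, so one fixed model serves all sources with the given numbers of positive and negative kurtoses. We also give a dominance condition under which moderate weights suffice (Theorem 2). In both cases, the stable solutions found in [5] are the only ones.

Section 2 sets up the objective function and three lemmas. Section 3 proves the two theorems and gives the example, and Section 4 concludes.

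## 2 The Objective Function and Three Lemmas

Let $\nu_j\ne0$ be the excess kurtosis of source $j$. Let $k_i\neq0$ be the weight of output $i$, which has the sign of the model kurtosis and is treated here as a design parameter. The objective of [2,5] is

$$J(R)=\sum_i k_i\,\mathrm{kurt}(y_i)=\sum_{i,j}k_{ij}r_{ij}^4,\qquad k_{ij}=k_i\nu_j,\quad R\in O(n).$$

Put $I_\pm=\{i:\pm k_i>0\}$ and $S_\pm=\{j:\pm\nu_j>0\}$. The *one-bit-matching condition* is $|I_+|=|S_+|$. A *matched permutation* is a signed permutation matrix with $k_{ij}>0$ at each nonzero entry.

We write

$$p_{ij}=r_{ij}^2,\qquad w_{ij}=k_{ij}p_{ij},\qquad G=(g_{ij})=(k_{ij}r_{ij}^3),\qquad M=GR^T.$$

The rows of $R$ and $G$, viewed as column vectors, are $r_i$ and $g_i$. The matrix $(p_{ij})$ is doubly stochastic. Unmarked norms are Euclidean or operator norms.

**Lemma 1.** *$R$ is stationary if and only if $M$ is symmetric. In that case, for every skew-symmetric $X$,*

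$$H(X):=\frac14\frac{d^2}{dt^2}J(e^{tX}R)\Big|_{t=0}=3\sum_{a,b}w_{ab}(XR)_{ab}^2-\operatorname{tr}(X^TMX).\tag{1}$$

*Proof.* The first derivative is $4\langle G,XR\rangle=4\langle M,X\rangle$. The second is $12\sum w_{ab}(XR)_{ab}^2+4\langle G,X^2R\rangle$. ∎

Call $R$ a *second-order point* if it is stationary and $H\le0$. Every local maximum is such a point. At a matched permutation the sum in (1) vanishes and $M$ is positive diagonal. It is therefore a strict local maximum, which is the result of [5].

Second-order points are preserved when we rescale $k$ or $\nu$ by a positive number, negate both, or transpose $R$ and exchange $k$ with $\nu$. If $|r_{ij}|=1$ and $k_{ij}>0$, we call $(i,j)$ a *matched unit entry*. Deleting its row and column from a second-order point gives a second-order point of the smaller problem, and preserves one-bit matching.

Part (a) of the next lemma is a weighted form of Jin's pivot identity [9, Eq. (8)]. The strategy of testing a largest entry and deleting unit entries also appears there.

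**Lemma 2.** *(a) Let $R$ be stationary. Fix $(i,j)$ with $p=p_{ij}<1$, and put $w=w_{ij}$, $\delta=1-p$,*

$$T=\sum_{a\ne i}w_{aj}p_{aj}+\sum_{b\ne j}w_{ib}p_{ib},\qquad U=\sum_{a\ne i,\ b\ne j}w_{ab}p_{aj}p_{ib}.$$

*Write $Re_j=r_{ij}e_i+\sqrt\delta\,q$, so that $q$ is a unit vector orthogonal to $e_i$. For $X=\sqrt\delta\,(e_iq^T-qe_i^T)$,*

$$H(X)=3w\delta^2+(3p-1)T+3U,\qquad T=\delta\,(M_{ii}+q^TMq).\tag{2}$$

*(b) At a second-order point, any two columns $j\ne b$ satisfy*

$$3\sum_a(k_{aj}+k_{ab})p_{aj}p_{ab}\le\sum_a(k_{aj}p_{aj}^2+k_{ab}p_{ab}^2).\tag{3}$$

*Proof.* (a) We have $XR=e_ie_j^T-(Re_j)r_i^T$, so the sum in (1) equals $w\delta^2+pT+U$. Also $\operatorname{tr}(X^TMX)=\delta(M_{ii}+q^TMq)$. Since $M$ is symmetric and $MR=G$, this equals

$$M_{ii}+(Re_j)^TGe_j-2r_{ij}g_{ij}=T.$$

(b) Apply (1) to the transposed problem with $X=e_je_b^T-e_be_j^T$. ∎

The last lemma bounds the interaction between two rows without reference to the source kurtoses.

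**Lemma 3.** *Put $\omega_i=|k_i|^{1/3}$ and suppose that all $\|g_i\|\le1$. For all rows $i,l$ and every set $B$ of columns,*

$$\sum_j|g_{ij}r_{lj}|\le\frac{\omega_i}{\omega_l},\qquad 
\sum_{j\in B}|w_{ij}|p_{lj}\le\frac{\omega_i}{\omega_l}\Big(\sum_{j\in B}p_{lj}\Big)^{1/2}.\tag{4}$$

*Proof.* The two summands are, respectively,

$$\frac{\omega_i}{\omega_l}|g_{ij}|^{2/3}|g_{lj}|^{1/3}|r_{ij}|\quad\text{and}\quad\frac{\omega_i}{\omega_l}|g_{ij}|^{2/3}|g_{lj}|^{1/3}|r_{lj}|.$$

Apply Hölder's inequality with exponents $3,6,2$. ∎

## 3 The Main Results

We begin with a condition on the model alone.

**Theorem 1.** *Assume the one-bit-matching condition, and suppose that the outputs can be ordered so that*

$$|k_{i+1}|\le10^{-9}|k_i|,\qquad 1\le i<n,$$

*with the signs in any order. Then, for every $n$ and all nonzero source kurtoses, the second-order points of $J$ are exactly the matched permutations. In particular, these are the only local maxima.*

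*Proof.* By deletion and induction, it suffices to show that every second-order point $R$ has a matched unit entry. Rescale $\nu$ so that $\max_i\|g_i\|=1$. Put $\theta=10^{-3}$ and $\eta=3\theta$, so that $\omega_{i+1}\le\theta\omega_i$.

**Step 1: $M$ is almost diagonal.** Since $M_{il}=\langle g_i,r_l\rangle$ is symmetric, (4) gives $|M_{il}|\le\theta^{|i-l|}$. Thus

$$M=\operatorname{diag}(\rho_i)+E,\qquad \rho_i=\sum_jw_{ij}p_{ij}\in[-1,1],\qquad\|E\|\le\eta.$$

From $G=MR$ we obtain

$$\sum_jp_{ij}(w_{ij}-\rho_i)^2=\|g_i-\rho_ir_i\|^2\le\eta^2.\tag{5}$$

**Step 2: a mismatched block of $G$ is small.** Let $L=\{l\in I_-:\rho_l>0\}$. We claim that the submatrix with rows $L$ and columns $S_+$ satisfies

$$\|G_{L,S_+}\|\le6\theta.\tag{6}$$

Let $g_l^+$ be $g_l$ with its entries outside $S_+$ replaced by zero. For $l\in L$ and $j\in S_+$ we have $w_{lj}\le0<\rho_l$, so (5) gives $\|g_l^+\|\le\eta$.

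By (4), $|\langle r_h,g_m^+\rangle|\le\theta^{m-h}$ for $h\le m$, and this quantity is always at most $1$. Hence, for $d=m-l>0$,

$$|\langle g_l^+,g_m^+\rangle|=\Big|\sum_hM_{lh}\langle r_h,g_m^+\rangle\Big|
\le\theta^d\Big(\frac{\theta^2}{1-\theta^2}+d+1+\frac{\theta}{1-\theta}\Big)\le(d+2)\theta^d.$$

Here we summed separately over $h<l$, $l\le h\le m$ and $h>m$.

In the Gram matrix of $(g_l^+)_{l\in L}$, use the bound $\eta^2$ when $|l-m|\le1$ and the last estimate otherwise. Every absolute row sum is at most

$$3\eta^2+2\sum_{d\ge2}(d+2)\theta^d\le36\theta^2.$$

This proves (6). The same argument applies with the two signs exchanged.

**Step 3: every $\rho_i$ exceeds $-1/5$.** Suppose that $\rho_i=-\lambda$ with $\lambda\ge1/5$. We may assume $i\in I_+$. Put $\gamma=\eta/\lambda\le0.015$.

Let $y$ equal $g_i/\rho_i$ on $S_-$ and zero on $S_+$. On $S_+$ we have $w_{ij}-\rho_i\ge\lambda$, so (5) gives $\|y-r_i\|\le\gamma$. Together with (4), this shows that $z=Ry-e_i$ satisfies

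$$\|z\|\le\gamma,\qquad |z_m|\le\frac{\omega_i}{\lambda\omega_m}\quad(m<i).\tag{7}$$

Since $|S_+|=|I_+|$, there is a unit vector $x$ supported on $S_+$ and orthogonal to every $r_l$ with $l\in I_+\setminus\{i\}$. This is where matching enters. Write

$$Rx=\xi e_i+v,$$

with $v$ supported on $I_-$. Then $|\xi|=|\langle r_i-y,x\rangle|\le\gamma$, so $1-\gamma^2\le\|v\|^2\le1$.

Split $v=v'+v''$, where $v'$ is supported on indices below $i$ and $v''$ on indices above $i$. We test the direction

$$X=X_0+X_1,\qquad X_0=e_iv^T-ve_i^T,\qquad X_1=zv'^T-v'z^T.$$

Using $R^Tv=x-\xi r_i$ and $R^Tz=y-r_i$, we find

$$XR=e_ix^T-v'y^T+\Delta,\qquad\Delta=-\xi e_ir_i^T-v''r_i^T+z(R^Tv')^T.$$

The matrices $e_ix^T$ and $v'y^T$ are supported where $k_{ab}>0$. With the seminorm $\|D\|_w^2=\sum|w_{ab}|D_{ab}^2$, it follows that

$$H(X)\ge-3\|\Delta\|_w^2-\operatorname{tr}(X^TMX).\tag{8}$$

We first bound $\Delta$. By (4), $\|\xi e_ir_i^T\|_w\le\gamma$ and $\|v''r_i^T\|_w\le\sqrt\theta$. By (7),

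$$\sum_mz_m^2\frac{\omega_m}{\omega_i}\le\gamma^2+\frac{\theta}{(1-\theta)\lambda^2}<0.03.$$

For $l<i$, (4) therefore gives $\|zr_l^T\|_w^2\le\sum_m z_m^2\omega_m/\omega_l\le0.03\,\theta^{i-l}$. The triangle and Cauchy–Schwarz inequalities yield

$$\|z(R^Tv')^T\|_w\le\sum_{l<i}|v_l|\,(0.03\,\theta^{i-l})^{1/2}\le\sqrt\theta.$$

Thus $3\|\Delta\|_w^2\le3(\gamma+2\sqrt\theta)^2<0.02$.

Next we bound the trace. For $l\in L$ we have $\rho_lv_l=(Gx)_l-(ERx)_l$. Since $x$ is supported on $S_+$, (6) gives

$$v^TMv\le\sum_{l\in L}\rho_lv_l^2+\eta\le6\theta+2\eta=0.012.$$

Hence

$$\operatorname{tr}(X_0^TMX_0)=-\lambda\|v\|^2+v^TMv<-0.18.$$

As $\|X_0\|_F\le\sqrt2$ and $\|X_1\|_F\le\sqrt2\gamma$, replacing $X_0$ by $X$ changes this trace by at most $(1+\eta)(4\gamma+2\gamma^2)<0.07$. Now (8) gives $H(X)>0.18-0.07-0.02>0$, a contradiction.

Consequently,

$$M\succeq-0.203\,I.\tag{9}$$

**Step 4: a largest $w_{ij}$ lies at a matched unit entry.** Some $g_l$ has norm $1$, so (5) and Step 3 give $\rho_l\ge1-\eta$. Since $\rho_l$ is an average of the numbers $w_{lj}$, the largest entry $w=w_{ij}$ is at least $1-\eta$. In particular, $k_{ij}>0$.

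Suppose that $p=p_{ij}<1$, and use the notation of Lemma 2(a). The positive terms of $T$ sum to at most $2w\delta$. By (2) and (9), $T\ge-0.406\delta$. The absolute values of all terms of $T$ therefore sum to at most $5w\delta$.

If $p\le1/3$, then $T\le2w\delta$ gives

$$3w\delta^2+(3p-1)T\ge w\delta(1+3p)\ge w\delta.$$

If $p>1/3$, then (5) gives $\rho_i\ge w-2\eta$. By (2) and (9), $T\ge\delta(w-0.209)\ge w\delta/2$. Hence again

$$3w\delta^2+(3p-1)T\ge w\delta\,(5-3p)/2\ge w\delta.$$

It remains to bound $U$. By (4),

$$|U|\le\sqrt\delta\sum_{a\ne i}p_{aj}\frac{\omega_a}{\omega_i}.$$

The rows $a>i$ contribute at most $\theta\delta$. For $a<i$, put $t=\omega_a/\omega_i\ge\theta^{a-i}$. Then $|k_{aj}|=t^3k_{ij}\ge t^3w$, whereas $|k_{aj}|p_{aj}^2\le5w\delta$. Thus $p_{aj}\le\sqrt{5\delta}\,t^{-3/2}$, and

$$|U|\le\delta\Big(\theta+\frac{\sqrt{5\theta}}{1-\sqrt\theta}\Big)<0.08\,\delta.$$

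Equation (2) now gives $H(X)\ge\delta(w-0.24)>0$, a contradiction. Therefore $p_{ij}=1$. ∎

**Remark 1.** A graded model imitates the deflation method of Delfosse and Loubaton [10], which extracts the sources one at a time. The point of Theorem 1 is that a single finite ratio works for all dimensions and kurtoses, even when the spread of the $|\nu_j|$ far exceeds that of the $|k_i|$. By transposition, the conclusion also holds for arbitrary matched models when the source kurtoses are graded in the same way.

Much milder weights suffice when one class of sources is known to be the stronger. Define

$$\alpha=\frac{\max_{I_-}|k_i|}{\min_{I_+}k_i},\qquad\beta=\frac{\max_{S_-}|\nu_j|}{\min_{S_+}\nu_j},$$

with $\alpha=\beta=0$ if only one sign occurs.

**Theorem 2.** *Assume the one-bit-matching condition and $\alpha+\beta<2/3$. Then the second-order points of $J$ are exactly the matched permutations. The same holds with the roles of the two signs exchanged.*

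*Proof.* Deletion preserves the hypotheses. So suppose that a second-order point has no matched unit entry.

If only one sign occurs, apply (2) at a largest $w_{ij}$. Then $U\ge0$ and $0\le T\le2w\delta$, so $H(X)\ge\min\{3w\delta^2,w\delta\}>0$, a contradiction.

Otherwise, choose $(i,j)$ to maximize $w_{ij}$ over $I_+\times S_+$. Rescale so that $k_i=\nu_j=1$. Then $w=p<1$, $|k_a|\le\alpha$ on $I_-$, and $|\nu_b|\le\beta$ on $S_-$. Put

$$\sigma=\sum_{b\in S_-}p_{ib},\qquad c=\sum_{a\in I_+\setminus\{i\}}w_{aj}p_{aj},\qquad N_b=\sum_{a\in I_+\setminus\{i\}}w_{aj}p_{ab}\quad(b\in S_-).$$

Define $\sigma'$, $c'$ and $N'_a$ $(a\in I_-)$ in the same way for the transposed problem. Then $\sigma,\sigma'\le\delta$, and maximality gives

$$c\le p(\delta-\sigma'),\qquad c'\le p(\delta-\sigma),\qquad N_b,N'_a\le p.$$

Separating positive and negative terms gives

$$c+c'-(\alpha+\beta)\delta^2\le T\le c+c',\qquad 
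U\ge-\sum_{b\in S_-}|\nu_b|p_{ib}N_b-\sum_{a\in I_-}|k_a|p_{aj}N'_a.\tag{10}$$

We show that $H(X)>0$ in (2) in each of three cases.

*Case $p=0$.* The block $I_+\times S_+$ of $R$ vanishes. Thus $T<0$ and $U\ge0$, so $H(X)=-T+3U>0$.

*Case $0<p\le1/3$.* By (10),

$$H(X)/p\ge3\delta^2-(1-3p)(2\delta-\sigma-\sigma')-3\beta\sigma-3\alpha\sigma'.$$

The right side is affine in $(\sigma,\sigma')\in[0,\delta]^2$. Its corner values are $\delta(1+3p)$, $\delta(2-3\beta)$, $\delta(2-3\alpha)$ and $3\delta(\delta-\alpha-\beta)$. All are positive.

*Case $p>1/3$.* Put $u=3p\in(1,3)$. Fix $b\in S_-$ and write $t=|\nu_b|$, $N=N_b$. We claim that

$$3\delta tN\le(u-1)c+t\delta^2(u+2)/2.\tag{11}$$

We may assume $N>0$. Inequality (3) reads

$$\sum_ak_a\,\phi(p_{aj},p_{ab})\le0,\qquad\phi(x,y)=3(1-t)xy-x^2+ty^2.$$

For $x,y\ge0$ with $x+y\le1$, we have $\phi(x,y)\le y$. Indeed, $\phi$ is affine in $t$, the case $t=1$ is clear, and the case $t=0$ follows from $(1-x)(3x-1)\le x^2$.

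So the rows in $I_-$ contribute at least $-\alpha$, and row $i$ contributes at least $-p^2$. With $F=\sum_{a\in I_+\setminus\{i\}}k_ap_{ab}^2$, we obtain

$$3(1-t)N+tF\le p^2+c+\alpha\le p+\tfrac23-t.$$

The resulting upper bound for $tF$ is affine in $t\in[0,2/3]$. Therefore $tF\le V$, where $V$ is the larger of

$$V_1=p+\tfrac23-3N,\qquad V_2=p-N.$$

By Cauchy–Schwarz, $N^2\le cF$. Hence $V>0$ and $c\ge tN^2/V$. Setting $N=\delta s$, we see that (11) follows from

$$(u-1)s^2+V\big((u+2)/2-3s\big)\ge0.$$

For $V=V_1$ and $V=V_2$, the left side equals, respectively,

$$(8-2u)s^2-\frac{(u+2)(5-u)}2s+\frac{(u+2)^2}6,\qquad 2s^2-\frac{6+7u-u^2}6s+\frac{u(u+2)}6.$$

The leading coefficients are positive, and the discriminants are

$$\frac{(u+2)^2(u-1)(3u-11)}{12},\qquad\frac{(u-1)(u^3-13u^2-24u-36)}{36}.$$

Both are negative for $1<u<3$, which proves (11).

Multiply (11) by $p_{ib}/\delta$ and sum over $b\in S_-$. Do the same in the transposed problem. By (10),

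$$3U\ge-(u-1)(c+c')-(\alpha+\beta)\delta^2(u+2)/2.$$

Inserting this and the lower bound for $T$ into (2) gives

$$H(X)\ge u\delta^2\big(1-\tfrac32(\alpha+\beta)\big)>0.\qquad∎$$

**Remark 2.** Excess kurtosis is at least $-2$. So if every super-Gaussian source has kurtosis at least $4$, any matched model with $\alpha<1/6$ is covered. For any numbers of Laplace and uniform sources, $\beta\le2/5$, and the weights $1$ and $-1/4$ suffice.

**Remark 3.** Under either theorem, $J$ has exactly $2^n|I_+|!\,|I_-|!$ local maxima, and its Riemannian gradient ascent flow converges to one of them from almost every start. Indeed, each gradient trajectory of an analytic function on a compact analytic manifold converges to a stationary point [11]. For a diffeomorphism, the points converging to fixed points where the differential has an eigenvalue of modulus greater than one form a null set [12]. Apply this to the time-one map of the flow.

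We finally check that the conditions on the magnitudes cannot simply be omitted.

**Proposition 1.** *There is an absolute constant $\chi_0$ with the following property. Let $\alpha,\beta>0$ satisfy $\chi:=(\alpha+\beta)/(1+\alpha\beta)\ge\chi_0$. Then, for some $m$, the matched problem with $m$ weights of each value $1,-\alpha$ and $m$ kurtoses of each value $1,-\beta$ has a local maximum with negative definite Hessian and no zero entry.*

A common positive rescaling makes these kurtoses realizable and does not change the local maxima.

*Proof.* Write $R$ in $m\times m$ blocks, and let $\Phi$ denote the sum of the fourth powers of the entries of a block. After division by $1+\alpha\beta$,

$$J=a\,\Phi(R_{++})+b\,\Phi(R_{--})-f\,\Phi(R_{+-})-g\,\Phi(R_{-+}),$$

where the coefficients are positive, $a+b=1$ and $f+g=\chi$. For large $\chi$, choose a multiple $m$ of $4$ with $\zeta=\chi/m^2\in[3,4]$.

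Let $e=\mathbf 1/\sqrt m$. Choose $y,y'$ with entries $\pm1/\sqrt m$ so that $Q=[e,y,y']$ has orthonormal columns. For $3\times3$ matrices $Z$, expansion gives

$$\Phi\big(I+Q(Z-I)Q^T\big)=m+4\operatorname{tr}(Z-I)+O(1/m).\tag{12}$$

The remainder is a quartic polynomial in $Z$ with coefficients $O(1/m)$. Thus all the expansions below may be differentiated twice, with absolute error constants.

For $c\in(-1,1)$ and $s=\sqrt{1-c^2}$, consider the orthogonal matrix given by

$$R_{++}=R_{--}=I+(c-1)ee^T,\qquad R_{+-}=-R_{-+}=s\,ee^T.$$

Along this curve,

$$J=\text{const}+4c-\zeta(1-c^2)^2+O(1/m).$$

For large $m$, the derivative is positive at $-0.9$ and negative at $-2/3$. Between these points the second derivative is at most $-4+O(1/m)$. Fix the critical value $c$ in this interval. The corresponding $R$ has no zero entry.

Conjugation by permutations within the two blocks preserves both $J$ and $R$. Decompose $\mathbb R^{2m}=V_+\oplus V_-\oplus P$, where $V_\pm$ are the two copies of $e^\perp$ and $P$ is the fixed plane. The skew matrices have the isotypic components

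$$\Lambda^2P,\qquad\Lambda^2V_\pm,\qquad V_+\otimes V_-,\qquad V_\pm\otimes P.$$

The gradient is invariant, so it lies in $\Lambda^2P$, which is the direction of our curve. Hence $R$ is stationary.

The representations $V_\pm$, $\Lambda^2V_\pm$ and $V_+\otimes V_-$ are absolutely irreducible and pairwise inequivalent. By Schur's lemma, it remains to test the Hessian on one direction in each of $\Lambda^2V_\pm$ and $V_+\otimes V_-$, and on the plane $y\otimes P$ in each of $V_\pm\otimes P$. We use (12) and omit additive constants.

* Rotating the positive rows by $t$ in the plane of $y,y'$ gives $a\,(8\cos t+O(1/m))$.
* Rotating the rows by $t$ in the plane of $(y,0),(0,y)$ gives $4\cos t-\zeta(6s^2\sin^2t+\sin^4t)+O(1/m)$.
* Rotating the positive rows by $t_1$ and the positive columns by $t_2$, both in the plane of $e,y$, gives
$$a\big(4(1+c)\cos(t_1-t_2)+O(1/m)\big)-\frac{s^4}{m^2}\big(f\sin^22t_1+g\sin^22t_2\big).$$
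These two directions span $y\otimes P$, because $s\ne0$.

For large $m$, the first two functions have negative second derivative at zero. In the third, $1+c\ge0.1$, $s^2\ge0.19$ and $\max(f,g)/m^2\ge a$. Its quadratic part is therefore at most

$$a\big(-0.2(t_1-t_2)^2-0.1\,t_*^2+O(1/m)(t_1^2+t_2^2)\big),$$

where $t_*=t_1$ if $f\ge g$ and $t_*=t_2$ otherwise. This is negative definite for large $m$. The negative block is treated identically, with $b$ in place of $a$. ∎

**Remark 4.** A maximum with negative definite Hessian survives a small perturbation that makes all $|k_i|$ distinct. Hence $10^{-9}$ in Theorem 1 cannot be replaced by a constant arbitrarily close to $1$. Likewise, neither a small $\alpha$ alone nor a small $\beta$ alone suffices in Theorem 2.

## 4 Conclusions

Under one-bit matching, the sign-matched permutations are the only local maxima of the kurtosis objective in two situations. In the first, the model is geometrically graded with ratio at most $10^{-9}$, and the nonzero source kurtoses are arbitrary. In the second, one sign class dominates in the sense that $\alpha+\beta<2/3$. Both results hold on the real orthogonal group in every dimension.

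These results concern the population objective $J$, not its sample version or the exact likelihood. The constants have not been optimized, and the general mixed-sign problem with all $|k_i|$ equal is not settled here.

## References

1. Xu, L., Cheung, C.C., Amari, S.: Further results on nonlinearity and separation capability of a linear mixture ICA method and learned LPM. Proc. I&ANN'98 (1998) 39–45
2. Liu, Z.Y., Chiu, K.C., Xu, L.: One-bit-matching conjecture for independent component analysis. Neural Computation 16 (2004) 383–399
3. Zarzoso, V., Comon, P., Phlypo, R.: A contrast function for independent component analysis without permutation ambiguity. IEEE Trans. Neural Networks 21 (2010) 863–868
4. Ma, J., Liu, Z., Xu, L.: A further result on the ICA one-bit-matching conjecture. Neural Computation 17 (2005) 331–334
5. Ma, J., Chen, Z., Amari, S.: Analysis of feasible solutions of the ICA problem under the one-bit-matching condition. ICA 2006, LNCS 3889 (2006) 838–845
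6. Xu, L.: One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. Neural Computation 19 (2007) 546–569
7. Zhai, Y., Yang, Z., Liao, Z., Wright, J., Ma, Y.: Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. J. Machine Learning Research 21(165) (2020) 1–68
8. Boumal, N.: Maximizing the 4-norm over orthogonal matrices has a benign landscape. Race to the Bottom, online post, December 30, 2024
9. Jin, D.: Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431 (2026)
10. Delfosse, N., Loubaton, P.: Adaptive blind separation of independent sources: a deflation approach. Signal Processing 45 (1995) 59–83
11. Łojasiewicz, S.: Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982–1983, Università di Bologna (1984) 115–117
12. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Mathematical Programming 176 (2019) 311–337
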